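\documentclass{article}
\usepackage{amsmath, amsfonts, amsthm}
\usepackage{hyperref}
\newcommand{\ubeta}{\overline{\beta}}
\newcommand{\ugamma}{\overline{\gamma}}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{\LARGE \bf A One-Variable Proof of the Equilibrium Characterization for High Occupancy Toll Lanes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This article gives a short proof of the equilibrium characterization of Pulyassary, Yang, Zhang and Wu for a highway segment with High Occupancy Toll (HOT) lanes. The toll is positive, values of time and carpool disutilities are uniform on a rectangle, and the two latencies are continuous, strictly increasing and equal at zero flow. The equilibrium corresponds to the zero of one decreasing function. One evaluation of that function identifies the regime, and one area formula gives the equations of every regime. The original statement misplaces the boundary between its two high-toll cases. We use the boundary found in later work of Zhang, Yang and Wu, and determine exactly where the original statement holds. The argument also covers their extension to arbitrary positive densities.
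\end{abstract}

\section{INTRODUCTION}

A driver can enter a High Occupancy Toll (HOT) lane by sharing the ride or by paying, and can avoid both costs by staying in the ordinary lanes. Pulyassary, Yang, Zhang and Wu \cite{PYZW} model this choice for travelers whose values of time and carpool disutilities are uniform on a rectangle. Their main result, \cite[Theorem 1]{PYZW}, says that the Wardrop equilibrium is unique and satisfies one of three systems of equations, selected by an explicit test on the parameters. Two systems belong to regime A, where nobody pays, and the third to regime B, where some travelers do.

Our aim is to prove this characterization without analyzing the regimes separately. We take as the unknown a single number $z$, the most that any traveler would pay for the time saved in the HOT lane. Whether a traveler would rather pay or carpool does not depend on $z$. Raising $z$ therefore only moves travelers into the HOT lane, and this reduces the time saved. For a positive toll and continuous, strictly increasing latencies with a common free-flow time, the equilibrium value $z^*$ is thus the zero of a strictly decreasing function $F$. Existence and uniqueness follow before any regime is defined. The regime test is the sign of $F$ at one point, and the three systems are three substitutions into one formula.

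Two points in the original statement need care. Existence requires continuous latencies, which \cite{PYZW} leaves implicit; we use continuity for nothing else. Also, when the toll exceeds the largest carpool disutility, the printed test can select the wrong equation within regime A. Theorem \ref{thm:main} uses the correct test, which appears in \cite{ZYW}. Section \ref{sec:printed} deduces the printed statement outside an explicit set of parameters, and shows that it is false on that set.

\emph{Related Literature}. The paper \cite{PYZW} describes the best-response regions and explains its equations as their areas. It does not write out a proof of uniqueness or of the regime test. The closest work is the sequel by Zhang, Yang and Wu \cite[Theorem 1]{ZYW}, which treats any positive density. We take from it the threshold, and the observation that the three cases record which of three numbers is smallest. Its proof, as outlined in its Section 3.1, starts from a lemma that the latency difference and two of the shares are positive at equilibrium. It then sets up a fixed-point problem in the shares for each of the three cases, and compares the equilibrium with a threshold outcome case by case. (Our comparison rests on that outline; we have not examined its Appendix A.) Here one scalar equation replaces the three problems, one sign replaces the comparisons, and positivity is a by-product.

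Uniqueness with heterogeneous travelers has a longer history. Daganzo \cite{Daganzo} gave conditions for it in a carpool model, and Milchtaich \cite{Milchtaich} and Konishi \cite{Konishi} studied it in large crowding games and simple networks. Bhattacharya and Makiranta \cite{BM} recently obtained existence and uniqueness for a class of discrete choice models with congestion, using Brouwer's theorem and revealed preference. These results do not supply the regimes or their equations. Konishi and Mun \cite{KM} analyze HOT lanes with heterogeneous carpool costs and a common value of time.

Solving for costs instead of flows is a standard device in traffic assignment (see, e.g., \cite{Cantarella}), and writing HOT demand as a function of the time saved is also familiar \cite{JWL}. Our contribution is to show that this device yields the whole characterization at once. No result from these papers is used in the proofs.

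\section{Model}

We recall the game of \cite{PYZW}. Fix a demand $D>0$, a carpool size $A\ge 2$, a toll $\tau>0$, and the fraction $\rho$ of capacity given to the HOT lane. Since $\rho$ stays fixed, we omit it from the notation.

A traveler's type is a value of time $\beta$ together with a carpool disutility $\gamma$. Types lie in $\mathcal P=[0,\ubeta]\times[0,\ugamma]$, where $\ubeta,\ugamma>0$, and $\Pr$ denotes their distribution. It is uniform unless we say otherwise.

A strategy profile measurably assigns to each type one of the actions $R_{toll}$ (pay for the HOT lane), $R_{pool}$ (carpool in it) and $R_o$ (take the ordinary lane). Its \emph{outcome} is the probability vector $\sigma=(\sigma_{toll},\sigma_{pool},\sigma_o)$ of population shares.\footnote{Equation (1) of \cite{PYZW} carries an extra factor $D$. We follow its text and its theorem, where the shares sum to one.} The vehicle flows are
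\[
x_o=\sigma_oD,\qquad x_h=\left(\sigma_{toll}+\frac{\sigma_{pool}}{A}\right)D,
\]
and the three actions cost, respectively,
\[
\beta C_h(x_h)+\tau,\qquad \beta C_h(x_h)+\gamma,\qquad \beta C_o(x_o).
\]
The latencies $C_o,C_h:[0,D]\to\mathbb R$ satisfy:
\begin{enumerate}
\item[(A1)] Both are strictly increasing.
\item[(A2)] $C_o(0)=C_h(0)$.
\item[(A3)] Both are continuous.
\end{enumerate}

\begin{definition}
A strategy profile is a Wardrop equilibrium if each type's action has least cost at the outcome of the profile. Profiles that agree for almost every type are identified.
\end{definition}

\section{Equilibrium characterization}

For an outcome $\sigma$, put
\[
C_\delta(\sigma):=C_o(x_o)-C_h(x_h),\qquad W(\sigma):=\ubeta\,C_\delta(\sigma).
\]
Raising both HOT shares raises $x_h$ and lowers $x_o$, so (A1) gives
\begin{equation}\label{eq:mono}
\sigma_{toll}\le\sigma'_{toll}\ \text{ and }\ \sigma_{pool}\le\sigma'_{pool}
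\quad\Longrightarrow\quad W(\sigma)\ge W(\sigma').
\end{equation}

Write $b=\beta/\ubeta\in[0,1]$. After subtracting $\beta C_h(x_h)$, the three costs are $\tau$, $\gamma$ and $bz$, where $z=W(\sigma)$. For any real $z$, let $S(z)$ be the outcome when every type picks the least of these three numbers, breaking ties in a fixed order. Tied types lie on at most three lines and so have probability zero. Hence
\begin{equation}\label{eq:S}
S_{toll}(z)=\Pr\big[\tau<\min\{\gamma,bz\}\big],\qquad
S_{pool}(z)=\Pr\big[\gamma<\min\{\tau,bz\}\big].
\end{equation}
The first lemma evaluates these shares.

\begin{lemma}\label{lem:area}
Let types be uniform, let $z>0$, and put $u=\min\{z,\ugamma,\tau\}$. Then
\begin{equation}\label{eq:area}
S(z)=\left(\Big(1-\frac uz\Big)\Big(1-\frac u{\ugamma}\Big),\ \ 
\frac u{\ugamma}\Big(1-\frac u{2z}\Big),\ \ 
\frac uz\Big(1-\frac u{2\ugamma}\Big)\right).
\end{equation}
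\end{lemma}

\begin{proof}
The toll payers form the rectangle $b>\tau/z$, $\gamma>\tau$. If $u=\tau$, its probability is the stated product. Otherwise it is empty and one factor vanishes. Up to a null set, the carpoolers are the types with $\gamma<u$ and $b>\gamma/z$, so their share is $\ugamma^{-1}\int_0^u(1-\gamma/z)\,d\gamma$. The third share is the remainder.
\end{proof}

The second lemma finds the equilibrium and compares it with any given level.

\begin{lemma}\label{lem:root}
Assume (A1)--(A3), and let types have any density on $\mathcal P$. There is exactly one Wardrop equilibrium. Its outcome is $\sigma^*=S(z^*)$, where $z^*=W(\sigma^*)>0$, and for every real $t$,
\begin{equation}\label{eq:test}
z^*>t\iff W(S(t))>t.
\end{equation}
\end{lemma}

\begin{proof}
Let $F(z):=W(S(z))-z$. An outcome $\sigma$ comes from an equilibrium exactly when $\sigma=S(W(\sigma))$, that is, when $\sigma=S(z)$ for a zero $z$ of $F$. This zero determines the action of every untied type.

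Both events in \eqref{eq:S} grow with $z$. By \eqref{eq:mono}, $W(S(z))$ is non-increasing, so $F$ is strictly decreasing and tends to $-\infty$ as $z\to\infty$. By (A1) and (A2), $F(0)=W(0,0,1)>0$. A type that is untied at $z$ keeps its choice near $z$, so $S$ is continuous by dominated convergence, and $F$ is continuous by (A3). Thus $F$ has exactly one zero $z^*$, this zero is positive, and $z^*>t$ exactly when $F(t)>0$.
\end{proof}

To state the theorem, let
\[
m:=\min\{\tau,\ugamma\},\qquad
K(t):=\ubeta\,C_\delta\Big(0,\frac t{2\ugamma},1-\frac t{2\ugamma}\Big)\quad(0\le t\le2\ugamma).
\]
The following regimes partition the parameters, boundaries included.
\begin{enumerate}
\item \emph{Regime A}: either $K(m)\le m$ (case A-1), or $K(m)>m$ and $\tau\ge\ugamma$ (case A-2).
\item \emph{Regime B}: $K(m)>m$ and $\tau<\ugamma$.
\end{enumerate}

\begin{theorem}\label{thm:main}
Let $\tau>0$, let types be uniform, and assume (A1)--(A3). There is exactly one Wardrop equilibrium. Its outcome $\sigma^*$ is the only probability vector $\sigma$ that solves the system of its regime.

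\smallskip
\noindent\underline{Regime A-1}: $\sigma_{toll}=0$ and
\begin{equation}\label{eq:A1}
\sigma_{pool}=\frac{\ubeta}{2\ugamma}\,C_\delta(0,\sigma_{pool},1-\sigma_{pool}).
\end{equation}
\underline{Regime A-2}: $\sigma_{toll}=0$ and
\begin{equation}\label{eq:A2}
\sigma_o=\frac{\ugamma}{2\ubeta\,C_\delta(0,1-\sigma_o,\sigma_o)}.
\end{equation}
\underline{Regime B}:
\begin{equation}\label{eq:B}
\sigma_{toll}=\Big(1-\frac{\tau}{\ubeta\,C_\delta(\sigma)}\Big)\frac{\ugamma-\tau}{\ugamma},\qquad
\sigma_{pool}=\frac\tau2\Big(\frac{\sigma_{toll}}{\ugamma-\tau}+\frac1{\ugamma}\Big).
\end{equation}
The shares $\sigma^*_{pool}$ and $\sigma^*_o$ are always positive, and $\sigma^*_{toll}>0$ in regime B.
\end{theorem}

\begin{proof}
Lemma \ref{lem:root} gives the unique equilibrium, with $\sigma^*=S(z^*)$ and $z^*=\ubeta C_\delta(\sigma^*)>0$. By \eqref{eq:area}, $S(m)=(0,\frac m{2\ugamma},1-\frac m{2\ugamma})$. So \eqref{eq:test} says that $z^*>m$ exactly when $K(m)>m$. Therefore $u=\min\{z^*,m\}$ equals
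\[
z^*\ \text{ in A-1},\qquad \ugamma\ \text{ in A-2},\qquad \tau\ \text{ in B}.
\]
Substituting these values in \eqref{eq:area} gives \eqref{eq:A1}, \eqref{eq:A2} and \eqref{eq:B}, and shows which shares vanish.

It remains to exclude other solutions. Any solution $\sigma$ of the regime's system equals the right side of \eqref{eq:area} with $z=W(\sigma)$ and with $u$ replaced by $z$, $\ugamma$ or $\tau$, respectively. In the last two cases $\sigma_o\ge0$ forces $z>0$. In every case, then, the two HOT shares are non-decreasing functions of $z$. By \eqref{eq:mono}, $z>z^*$ would give $z=W(\sigma)\le W(\sigma^*)=z^*$, and $z<z^*$ is impossible in the same way. Hence $\sigma=\sigma^*$.
\end{proof}

Assumption (A3) served only to produce a zero of $F$. Under (A1) and (A2) alone there is at most one equilibrium, and if there is one, all conclusions of Theorem \ref{thm:main} hold.

The brevity of the argument does not depend on the uniform distribution. The same steps give the characterization in \cite[Theorem 1]{ZYW}.

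\begin{theorem}\label{thm:general}
Let $\tau>0$, let types have a positive density on $\mathcal P$, and assume (A1)--(A3). Put $p^\dagger=\Pr[\gamma<bm]$, and define the regimes with $W(0,p^\dagger,1-p^\dagger)$ in place of $K(m)$. There is exactly one Wardrop equilibrium.
\begin{enumerate}
\item In regime A, $\sigma^*_{toll}=0$, and $\sigma^*_{pool}$ is the only solution in $[0,1]$ of
\begin{equation}\label{eq:general}
p=\Pr\big[\gamma<\beta\,C_\delta(0,p,1-p)\big].
\end{equation}
Moreover, $W(\sigma^*)\le\ugamma$ in A-1 and $W(\sigma^*)>\ugamma$ in A-2.
\item In regime B, all three shares are positive, and $\sigma^*$ is the only outcome with $\sigma=S(W(\sigma))$.
\end{enumerate}
\end{theorem}

\begin{proof}
Apply Lemma \ref{lem:root}. By \eqref{eq:S}, $S(m)=(0,p^\dagger,1-p^\dagger)$, so \eqref{eq:test} gives $z^*\le m$ in A-1 and $z^*>m$ otherwise.

In regime A, we have $z^*\le\tau$ or $\ugamma\le\tau$. Thus no untied type pays, and such a type carpools exactly when $\gamma<bz^*$. This is \eqref{eq:general}. Its right side is non-increasing in $p$, so the solution is unique.

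In regime B, $0<\tau<\min\{z^*,\ugamma\}$. Each action is then chosen on a set of positive area by Lemma \ref{lem:area}, and hence with positive probability. The equation $\sigma=S(W(\sigma))$ is the equilibrium condition itself.
\end{proof}

For a positive latency difference, equations (7), (8) and (9) of \cite{ZYW} are our \eqref{eq:general}, its complement, and $\sigma=S(W(\sigma))$, written as iterated integrals.

\section{Comparison with the original statement}\label{sec:printed}

We return to uniform types. The equations of \cite[Theorem 1]{PYZW} are \eqref{eq:A1}--\eqref{eq:B}, but its test uses $K(\tau)$ where ours uses $K(m)$. It asserts \eqref{eq:B} if $\tau<\min\{\ugamma,K(\tau)\}$. If $\tau>\min\{\ugamma,K(\tau)\}$, it asserts $\sigma^*_{toll}=0$, with \eqref{eq:A1} when $K(\tau)<\ugamma$ and \eqref{eq:A2} when $K(\tau)>\ugamma$.

For $\tau\le\ugamma$ we have $m=\tau$, and these assertions are contained in Theorem \ref{thm:main}. For $\tau>2\ugamma$ the printed test involves a negative flow and is undefined, while Theorem \ref{thm:main} still applies.

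Now let $\ugamma<\tau\le2\ugamma$, so that $m=\ugamma$ and $K(\tau)\le K(\ugamma)$. If $K(\tau)>\ugamma$, we are in A-2, as printed. If $K(\tau)<\ugamma$ and $K(\ugamma)\le\ugamma$, we are in A-1, as printed. The only other parameters for which an assertion is made satisfy
\begin{equation}\label{eq:bad}
\ugamma<\tau\le2\ugamma,\qquad K(\tau)<\ugamma<K(\ugamma).
\end{equation}
Here the printed test selects \eqref{eq:A1}. But we are in A-2, with $z^*>\ugamma$ and $\sigma^*_{pool}=1-\ugamma/(2z^*)$, so
\[
\frac{z^*}{2\ugamma}-\sigma^*_{pool}=\frac{(z^*-\ugamma)^2}{2\ugamma z^*}>0,
\]
and \eqref{eq:A1} fails. Thus the printed statement, where defined, is true exactly outside \eqref{eq:bad}.

The set \eqref{eq:bad} is not empty. Take $D=1$, $A=2$, $\ubeta=25$, $\ugamma=4$, $\tau=5$ and $\rho=\frac12$, and give a lane of capacity fraction $c$ the latency $1+x/c$. Then $C_\delta(0,p,1-p)=2-3p$, and
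\[
K(5)=\tfrac{25}8<4<\tfrac{25}2=K(4).
\]
By \eqref{eq:A2} the equilibrium outcome is $(0,\frac35,\frac25)$, with $z^*=5$. Equation \eqref{eq:A1} would instead give $\sigma_{pool}=\frac{50}{83}$.

The same example shows that existence can fail without (A3). Add $1$ to $C_o(x)$ for $x\ge\frac25$, which preserves (A1) and (A2). Since $\tau>\ugamma$, an equilibrium outcome would have the form $(0,p,1-p)$. If $p>\frac35$, then $W<5$ and $S_{pool}(W)\le\frac35<p$. If $p\le\frac35$, then $W\ge30$ and $S_{pool}(W)\ge\frac{14}{15}>p$. So there is no equilibrium.

\section{Concluding remarks}

For a positive toll and under (A1)--(A3), the single-segment HOT game reduces to the decreasing function $F(z)=W(S(z))-z$. Its zero gives the equilibrium, and its sign at $\min\{\tau,\ugamma\}$ gives the regime test. Since $0<z^*\le F(0)$, bisection on $[0,F(0)]$ computes the equilibrium without first deciding the regime. The argument relies on all travelers facing the same time saving, and we make no claim about the multi-segment model of \cite{ZYW}.

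\end{document}
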